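# On the Rate at which Nonlinear Compact Maps Destroy Stable Separability, with an Application to Magnetic Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Lowery, Potthast, Vahdati and Holderbaum considered pairs of halfspaces in a Hilbert space whose gaps are bounded and whose unit normals have no convergent subsequence. They proved that under a compact linear operator the *margins*, i.e. the distances between the image classes, tend to zero along a subsequence. We show that for bounded thresholds the whole sequence tends to zero, in any normed space and under any map which takes bounded sets to totally bounded sets. Neither linearity nor continuity is needed.

We then determine the rate for states in a ball of radius $R$, orthonormal normals and thresholds $\pm\rho$ with $\rho\le R/\sqrt2$. The data lie in an ellipsoid whose semi-axes decay at least polynomially, but more slowly than any geometric sequence. Let $\tau_n$ be the largest distance at which $\lceil\log_2 n\rceil$ points can be packed into the ellipsoid. The $n$-th largest margin is at most $(1+o(1))\lfloor R^2/(2\rho^2)\rfloor^{-1/2}\tau_n$, and this constant is best possible among all maps. Smooth maps attain the bound along a subsequence up to a factor 21.

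Finally, for uniformly separated normals and small enough thresholds, we bound the margins in magnetic tomography for every model with bounded currents.

## 1. Introduction

In many inverse problems only a decision about the unknown state is required. In the quality control of fuel cells, for example, one asks whether certain averages of an internal quantity are high or low, and the answer has to be read from an external magnetic field. Such a decision can be made reliably when the measurement error is less than half the distance between the two sets of possible data. We call this distance the *margin*.

Lowery, Potthast, Vahdati and Holderbaum [11] investigate margins under a compact linear operator between Hilbert spaces. Their main general result [11, Theorem 2.6] concerns pairs of halfspaces with bounded gaps whose unit normals have no convergent subsequence. It states that a subsequence of the margins tends to zero. The proof rests on the adjoint operator, and it gives no rate.

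For nonlinear problems, instability is usually proved by the entropy method of Mandache [13], which was developed in [6] and by Koch, Rüland and Salo [9]. This method produces two distant states with close data. It does not place them on opposite sides of a prescribed slab, as a statement about classification requires. In [10] entropy numbers are related to recovery from noisy nonlinear measurements. The closest results on decisions that we know of are discrete: storing the signs of a few out of $n$ coordinates requires of the order of $\log\log n$ bits, see Kleitman and Spencer [8] and Chazelle, Kilian, Rubinfeld and Tal [5].

This paper has three aims. *First*, we remove linearity, continuity, the Hilbert space structure and the passage to a subsequence from the theorem of [11], provided that the thresholds are bounded (Theorem 2.3).

*Second*, we find the rate together with its constant (Theorem 2.5). Consider states in a ball of radius $R$, orthonormal normals and thresholds $\pm\rho$ with $\rho\le R/\sqrt2$. Let $K$ be the image of the unit ball under a compact operator between Hilbert spaces, with singular values $\mu_j=O(j^{-s})$ for some $s>0$ and $\mu_j^{1/j}\to1$. For the $n$-th largest margin $\tilde\rho^*_n$ we prove

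$$\sup_F\ \limsup_{n\to\infty}\frac{\tilde\rho^*_n}{\tau_n}=\Big\lfloor\frac{R^2}{2\rho^2}\Big\rfloor^{-1/2}. \tag{1.1}$$

Here $F$ runs through all maps from the ball into $K$, and $\tau_n$ is the optimal packing distance of $\lceil\log_2n\rceil$ points in $K$. A corresponding upper bound holds for all uniformly separated normals.

*Third*, we show that in the same setting smoothness does not force faster decay. A $C^\infty$ map reaches $1/21$ of the value (1.1). If $\mu_j\asymp j^{-s}$, a smooth Lipschitz map has margins at least of order $(\log\log\ell)^{-s}$ for all large indices $\ell$. The exact constant among smooth maps remains open.

Several tools are borrowed. The halving argument in Lemma 2.2 is due to Alon, Hanneke, Holzman and Moran [2]. The use of partial labellings to avoid a loss of scale goes back to Long [12] and was developed in [1]. Our constructions use covering arrays [8], hashing and standard probabilistic methods [3], and the random embedding in Lemma 5.2 is in the spirit of Gromov and Guth [7]. The new steps are a growth estimate for packing numbers, an argument which makes several scales compete for the same ellipsoid, and a code for signs which changes slowly with the state.

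Section 2 contains the general results and the statement of the main theorem. In Section 3 we study packings of ellipsoids. The upper bound is proved in Section 4, and the maps which show its sharpness are constructed in Section 5. Section 6 treats magnetic tomography.

## 2. Classification under Nonlinear Compact Maps

All vector spaces are real. We write $B_R$ for the closed ball of radius $R$ about the origin of the state space $X$. A set is *$\tau$-separated* if its points have mutual distances at least $\tau$.

DEFINITION 2.1 (Margins) *Let $F$ map a subset of $X$ into a metric space $Y$, and let $C^+_\ell,C^-_\ell$, $\ell\in\mathbb N$, be nonempty subsets of its domain. We set*

$$\tilde\rho_\ell:=\operatorname{dist}\big(F(C^+_\ell),F(C^-_\ell)\big),\qquad \tilde\rho^*_n:=\sup_{I\subset\mathbb N,\ |I|=n}\ \min_{\ell\in I}\tilde\rho_\ell. \tag{2.1}$$

If $\tilde\rho_\ell\to0$, then $\tilde\rho^*_n$ is the $n$-th largest margin.

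### 2.1. General Results on the Loss of Stable Separability

The following counting statement takes the place of the adjoint operator.

LEMMA 2.2 *Let $K'\subset Y$ be partitioned into $m$ nonempty cells of diameter at most $\varepsilon$, and let $\tilde\rho_\ell\ge\tau>\varepsilon$ for all $\ell\in I$. Assume one of the following.*

*(a) $|I|>2^m$.*

*(b) $\tau>2\varepsilon$, every $(\tau-2\varepsilon)$-separated subset of $K'$ has at most $V$ points, and $\log_2|I|>V\log_2^2(m+1)$.*

*Then there are $i\ne j$ in $I$ such that $F(C_i^+\cap C_j^-)$ does not meet $K'$.*

*Proof.* For $\ell\in I$ label a cell by $+$ if it meets $F(C^+_\ell)$ and by $-$ if it meets $F(C^-_\ell)$. Since $\tau>\varepsilon$, no cell receives both labels. Suppose that the partial labellings of $i\neq j$ have a common extension to all cells. Then no cell meets both $F(C_i^+)$ and $F(C_j^-)$, which gives the assertion. There are $2^m$ full labellings, so case (a) follows.

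In case (b) we follow [2]. We say that $I'\subset I$ *shatters* a set of cells if every choice of signs on this set is realized by the labels of some $\ell\in I'$. Let $\sigma(I')$ be the number of shattered sets. Any two cells of a shattered set contain points at distance at least $\tau$, so representatives of these cells are $(\tau-2\varepsilon)$-separated. Hence $\sigma(I)\le(m+1)^V$.

Fix a cell, and let $I'_\pm$ consist of the indices in $I'$ which label it by $\pm$. A set shattered by $I'_+$ or $I'_-$ does not contain this cell and is shattered by $I'$. If it is shattered by both, then $I'$ also shatters the set with the cell added. Thus

$$\sigma(I')\ge\sigma(I'_+)+\sigma(I'_-). \tag{2.2}$$

Given $\ell$, start with $I'=I$ and visit the cells in a fixed order. At each cell propose the sign with the larger value of $\sigma(I'_\pm)$, and $+$ in case of a tie. If $\ell$ labels the cell by the opposite sign, record an error, assign that opposite sign, and replace $I'$ by the corresponding subset. Otherwise assign the proposed sign and keep $I'$.

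This extends the labelling of $\ell$. By (2.2) each error at least halves $\sigma(I')$, while $\sigma(I')\ge1$ because $\ell\in I'$. So there are at most $V\log_2(m+1)$ errors. The set of errors determines the extension. Hence at most $(m+1)^{V\log_2(m+1)}<|I|$ extensions occur, and two indices share one. □

THEOREM 2.3 *Let $X$ be a normed space, $Y$ a metric space, and let $F:X\to Y$ map bounded sets to totally bounded sets. Let $v_\ell\in X^*$ be functionals of norm one without a convergent subsequence, and let $a_\ell<b_\ell$ be bounded sequences. Then the classes*

$$C^+_\ell=\{x:v_\ell(x)\ge b_\ell\},\qquad C^-_\ell=\{x:v_\ell(x)\le a_\ell\}$$

*satisfy $\tilde\rho_\ell\to0$ for $\ell\to\infty$.*

*Proof.* Assume that $\tilde\rho_\ell\ge\tau>0$ on an infinite set $I$. Since $X^*$ is complete, the $v_\ell$ with $\ell\in I$ do not form a totally bounded set. After passing to an infinite subset of $I$ we have $\|v_i-v_j\|\ge\delta>0$ for $i\ne j$. For $0\le\alpha\le1$ this yields

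$$\|\alpha v_i-(1-\alpha)v_j\|\ge\max\{|2\alpha-1|,\ \delta/2-|2\alpha-1|\}\ge\delta/4.$$

Let $\rho$ bound all $|a_\ell|$ and $|b_\ell|$, and put $R=5\rho/\delta$. The convex set $\{(v_i(x),-v_j(x)):x\in B_R\}$ meets the quadrant $[\rho,\infty)^2$. Otherwise a separating line would give $\alpha\in[0,1]$ with $R\|\alpha v_i-(1-\alpha)v_j\|\le\rho$. Hence $C_i^+\cap C_j^-$ meets $B_R$ for all $i\neq j$ in $I$. This contradicts Lemma 2.2(a) with $K'=F(B_R)$ and $\varepsilon=\tau/2$. □

For linear $F$ a translation of both classes does not change the margin, so only the gaps $b_\ell-a_\ell$ need to be bounded. Thus Theorem 2.3 contains [11, Theorem 2.6]. For nonlinear maps bounded gaps are not enough. On $\ell^2$, the map $F(x)=(\max\{x_\ell-\ell,0\})_\ell$ sends bounded sets to totally bounded sets, yet it keeps the classes $x_\ell\le\ell$ and $x_\ell\ge\ell+1$ at distance one.

### 2.2. The Rate of Decay

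From now on $X$ is a Hilbert space, $F$ is defined on $B_R$, and the $v_\ell\in X$ are unit vectors with $\|v_i-v_j\|\ge\delta>0$ for $i\ne j$. For $0<\rho\le R$ we consider

$$C^\pm_\ell:=\{x\in B_R:\ \pm\langle x,v_\ell\rangle\ge\rho\},\qquad \kappa:=\frac{2\rho}{\delta R}. \tag{2.3}$$

For orthonormal normals we always take $\delta=\sqrt2$. Enlarging the classes can only decrease the margins. So, if $F$ is defined on all of $X$, our upper bounds also apply to full halfspaces with thresholds in $[-\rho,\rho]$.

*An example with wide gaps.* Let the normals be orthonormal and $\kappa>1$, i.e. $\rho>R/\sqrt2$. The polynomial $f(x)=\sum_\ell\langle x,v_\ell\rangle^3$ satisfies

$$\pm f\ge\rho^3-(R^2-\rho^2)^{3/2}>0\quad\text{on } C^\pm_\ell.$$

A single measurement therefore decides all the classifications with a uniform margin. This is why we assume $\kappa\le1$ below.

*The case of narrow gaps.* For $i\neq j$ the unit vector $u_{ij}:=(v_i-v_j)/\|v_i-v_j\|$ satisfies

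$$\langle u_{ij},v_i\rangle=-\langle u_{ij},v_j\rangle=\tfrac12\|v_i-v_j\|\ge\delta/2. \tag{2.4}$$

Hence $Ru_{ij}\in C_i^+\cap C_j^-$ if $\kappa\le1$.

For an infinite compact set $K\subset Y$, let $P(\tau)$ be the largest size of a $\tau$-separated subset. For $M\ge2$ and $n\ge3$ we define

$$\operatorname{cap}(M):=\max\{\tau:P(\tau)\ge M\},\qquad M_n:=\lceil\log_2n\rceil,\qquad \tau_n:=\operatorname{cap}(M_n). \tag{2.5}$$

Then $\tau_n\to0$, and $P(\tau_n)\ge M_n>P(\tau)$ for $\tau>\tau_n$.

THEOREM 2.4 *If $\kappa\le1$, then every map $F:B_R\to K$ satisfies $\tilde\rho^*_n\le2\tau_n$ for all $n\ge3$.*

*Proof.* Assume that $\tilde\rho^*_n>2r>2\tau_n$. A maximal $r$-separated set yields a partition of $K$ into $m\le M_n-1$ cells of diameter at most $2r$. Since $2^m<n$, Lemma 2.2(a) gives $i\ne j$ with $C_i^+\cap C_j^-=\emptyset$. This contradicts (2.4). □

We now take $K=\{Az:\|z\|\le1\}$, where $A:Z\to Y$ is a compact linear operator between Hilbert spaces. The maps into $K$ are then the maps $F=A\circ G$ with $\|G(x)\|\le1$. We assume that $A$ has infinitely many singular values $\mu_1\ge\mu_2\ge\dots>0$, and that

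$$\mu_j=O(j^{-s})\ \text{ for some } s>0,\qquad \mu_j^{1/j}\to1. \tag{2.6}$$

A map on $B_R$ is called *smooth* if it extends to a $C^\infty$ map on a larger open ball. Our main result is the following.

THEOREM 2.5 *Assume (2.6), and consider the classes (2.3) with $\kappa\le1$.*

*(i) Let $q$ be a positive integer with $q\kappa^2<1$. For orthonormal normals $q\kappa^2\le1$ suffices. Then every map $F:B_R\to K$ satisfies*

$$\limsup_{n\to\infty}\frac{\tilde\rho^*_n}{\tau_n}\le\frac1{\sqrt q}. \tag{2.7}$$

*For (ii)–(iv) let the normals be orthonormal, and let $q=\lfloor\kappa^{-2}\rfloor=\lfloor R^2/(2\rho^2)\rfloor$.*

*(ii) The supremum of the left-hand side of (2.7) over all $F:B_R\to K$ equals $1/\sqrt q$.*

*(iii) There is a smooth map $G$ from $B_R$ into the unit ball of $Z$ such that, for $F=A\circ G$, the left-hand side of (2.7) is at least $1/(21\sqrt q)$.*

*(iv) If $\mu_j\asymp j^{-s}$, there is a smooth Lipschitz map $G$ from $B_R$ into the unit ball of $Z$ such that $F=A\circ G$ satisfies $\tilde\rho_\ell\ge c\,q^{-1/2}(\log\log\ell)^{-s}$ for all large $\ell$. The constant $c>0$ depends only on $(\mu_j)$.*

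By Lemma 3.1 below, $\tau_n\asymp(\log\log n)^{-s}$ if $\mu_j\asymp j^{-s}$. For $\mu_j=\exp(-cj^\gamma)$ with $0<\gamma<1$, the same lemma gives $\log(1/\tau_n)\asymp(\log\log n)^{\gamma/(1+\gamma)}$.

*Comparison with linear maps.* The logarithm in the definition of $M_n$ is caused by nonlinearity, as a standard duality argument shows. Let $Z=X$, $F=A/R$, $\kappa<1$ and $\tilde\rho_\ell\ge\tau>0$. Comparing $F(x)$ with $F(-x)$ and scaling, we obtain

$$\langle x,v_\ell\rangle\le\frac\rho R\|x\|+\frac{2\rho}{R\tau}\|Ax\|,\qquad x\in X.$$

By the separation theorem, $v_\ell$ lies within $\rho/R$ of $\{A^*y:\|y\|\le2\rho/(R\tau)\}$. This set is isometric to $\frac{2\rho}{R\tau}K$. Since the normals are $\delta$-separated, we get $\tilde\rho^*_n\le\frac{\kappa}{1-\kappa}\operatorname{cap}(n)$. So the linear bound involves a packing of $n$ points, whereas the sharp nonlinear bound involves only $\lceil\log_2 n\rceil$ points.

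## 3. Packings of the Set of Possible Data

Using a singular system of $A$, we identify $K$ with $\{y\in\ell^2:\sum_j y_j^2/\mu_j^2\le1\}$ and $A$ with multiplication by $(\mu_j)$. We call $\sum_{j\in J}y_j^2/\mu_j^2$ the *energy* of $y$ in $J$.

We need two classical consequences of comparing volumes, see e.g. [4]. Consider a finite-dimensional ellipsoid with semi-axes $a_j$.

(V1) It contains an $r$-separated set of at least $\prod_j(a_j/r)$ points, since the balls of radius $r$ about a maximal such set cover it.

(V2) If all $a_j\ge r/2$, then every $r$-separated subset has at most $\prod_j(4a_j/r)$ points, since the disjoint open balls of radius $r/2$ lie in the doubled ellipsoid. In particular, that many balls of radius $r$ cover the ellipsoid.

LEMMA 3.1 *With $E(\tau):=\sum_j\max\{\log(\mu_j/\tau),0\}$ we have*

$$E(\tau)\le\log P(\tau)\le E(\tau/\sqrt{32}). \tag{3.1}$$

*In particular, (2.6) implies $\log P(\tau)=O(\tau^{-1/s})$.*

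*Proof.* The first inequality is (V1) for the axes $\mu_j>\tau$. For the second, project a $\tau$-separated set onto the coordinates with $\mu_j>\tau/\sqrt8$. The discarded parts differ by at most $\tau/\sqrt2$, so the projections are $\tau/\sqrt2$-separated, and (V2) applies. The last statement follows from $\sum_{j\le d}\log(d/j)\le d$. □

The bounds (3.1) determine $\tau_n$ only up to a constant factor. To obtain the exact constant in (1.1), we show that any fixed change of scale outweighs all powers of $1/\tau$. The idea is to find a block of coordinates which a given packing hardly uses, and to refill it.

LEMMA 3.2 *Assume (2.6), and let $0<\theta<1$, $b>0$ and an integer $j_0\ge0$ be given. For all sufficiently small $\tau$, the set $K$ contains a $\theta\tau$-separated set of at least $\tau^{-b}P(\tau)$ points, supported in a finite subset of $\{j:j>j_0\}$. In particular,*

$$P(\theta\tau)\ge\tau^{-b}P(\tau). \tag{3.2}$$

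*Proof.* Put $\varepsilon=(1-\theta)/5$, fix an integer $L$ with $\varepsilon^2\sqrt L\ge4e$, and let $D=\lceil(b+j_0+1)\log(1/\tau)\rceil$. Divide the indices $j_0<j\le j_0+LD$ into $L$ blocks of length $D$. By (2.6) we have $\mu_{j_0+LD}=\tau^{o(1)}$, so $\mu_j/\sqrt L\ge\varepsilon\tau$ on all blocks when $\tau$ is small. Choose $j_1\ge j_0+LD$ with $2\mu_{j_1}\le\varepsilon\tau$.

Take a $\tau$-separated set of $P(\tau)$ points. Each point has energy at most $1/L$ in some block. Hence there is a block $J$ for which at least $P(\tau)/L$ points have this property. By (V2), their $J$-parts are covered by at most

$$\prod_{j\in J}\frac{4\mu_j}{\sqrt L\,\varepsilon\tau}$$

balls of radius $\varepsilon\tau$. Their parts with $j\le j_0$ are covered by $O(\tau^{-j_0})$ sets of diameter $\varepsilon\tau$. We keep the points in the most frequent combination of a ball and a set. We then replace their coordinates with $j\in J$, $j\le j_0$ or $j>j_1$ by zero. The resulting points $y$ are $(1-4\varepsilon)\tau$-separated.

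By (V1) there are at least $\prod_{j\in J}(\varepsilon\mu_j/\tau)$ points $y'$ which are $\tau$-separated, supported in $J$, and of energy at most $\varepsilon^2$. The sums $(1-\varepsilon)y+y'$ lie in $K$ and are $(1-5\varepsilon)\tau$-separated. With some $c>0$ independent of $\tau$, their number is at least

$$c\,\tau^{j_0}P(\tau)\big(\varepsilon^2\sqrt L/4\big)^D\ge c\,\tau^{-b-1}P(\tau).$$

This proves the lemma. □

## 4. The Upper Bound for the Margins

In this section we prove Theorem 2.5(i). We show that large margins at one scale force the data of certain states to have energy above $1/q$ in a block of coordinates. We then find one state for which this happens at $q$ scales.

*Proof of Theorem 2.5(i).* Assume that (2.7) fails. Then there are $\lambda>1$, an infinite set $\mathcal N\subset\mathbb N$, and sets $I_n$ of $n$ indices for $n\in\mathcal N$, such that $\tilde\rho_\ell\ge\lambda^4\tau_n/\sqrt q$ on $I_n$. From $P(\lambda\tau_n)<M_n$ and (3.2) we obtain

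$$P(\lambda^2\tau_n)=O(\tau_n^bM_n)\quad\text{for every } b>0. \tag{4.1}$$

*One scale.* Fix an integer $d\ge0$ and a number $a>0$. We claim that for each sufficiently large $n\in\mathcal N$ there is $d'>d$ with the following property. Every $I\subset I_n$ with $|I|\ge an$ contains $i\ne j$ such that

$$F(x)\text{ has energy greater than } 1/q \text{ in }\{d+1,\dots,d'\}\quad\text{for all }x\in C_i^+\cap C_j^-. \tag{4.2}$$

Put $\tau=\lambda^4\tau_n/\sqrt q$ and $\varepsilon=(\lambda^3-\lambda^2)\tau_n/(2\sqrt q)$, and choose $d'>d$ with $2\mu_{d'}\le\varepsilon$. Let $K'$ consist of the points of $K$ with energy at most $1/q$ in $\{d+1,\dots,d'\}$. It can be partitioned into $m\le P(\varepsilon/2)$ cells of diameter at most $\varepsilon$. Lemma 3.1 gives $\log(m+1)=O(\tau_n^{-1/s})$.

Split a $(\tau-2\varepsilon)$-separated subset of $K'$ into $O(\tau_n^{-d})$ groups, within which the projections onto the first $d$ coordinates differ by at most $\varepsilon$. The parts beyond $d'$ also differ by at most $\varepsilon$. So within a group the middle parts have mutual distances at least $\tau-4\varepsilon\ge\lambda^2\tau_n/\sqrt q$. They lie in $K/\sqrt q$, and therefore each group has at most $P(\lambda^2\tau_n)$ points.

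We may thus take $V=O(\tau_n^{-d}P(\lambda^2\tau_n))$ in Lemma 2.2(b). By (4.1) we have $V\log_2^2(m+1)=o(M_n)$, whereas $\log_2|I|\ge M_n-O(1)$. The lemma now yields (4.2).

*Orthonormal normals.* Starting from $d_0=0$, we apply the claim $q$ times with $a=1/2$, each time omitting the indices already chosen. We obtain $d_0<d_1<\dots<d_q$ and $2q$ distinct indices $i_r,j_r$, such that (4.2) holds for the pair $(i_r,j_r)$ and the block $\{d_{r-1}+1,\dots,d_r\}$. The state

$$x=\rho\sum_{r=1}^q(v_{i_r}-v_{j_r})$$

has $\|x\|^2=2q\rho^2\le R^2$ and belongs to every $C^+_{i_r}\cap C^-_{j_r}$. So $F(x)$ has total energy greater than one, which contradicts $F(x)\in K$.

*Separated normals.* Now let $q\kappa^2<1$. We choose the pairs so that they hardly interact. The unit ball of the closed span of the $v_\ell$ is compact and metrizable in the weak topology. After passing to an infinite subset of $\mathcal N$, the uniform probability measures on $\{v_\ell:\ell\in I_n\}$ converge weakly to a probability measure on this ball. Let $w$ be a point of its support. By the portmanteau theorem, for each weakly open neighbourhood $U$ of $w$ there is $a>0$ with

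$$|\{\ell\in I_n:v_\ell\in U\}|\ge an\quad\text{for all large } n\in\mathcal N.$$

Hence the pair in (4.2) can be chosen with $v_i,v_j\in U$.

Fix a small $\beta>0$ and write $u_r=u_{i_rj_r}$. In step $r$ we use

$$U_r=\{v:\ |\langle v-w,f\rangle|<\beta\delta/2\ \text{ for all } f\in\mathcal F_r\},\qquad \mathcal F_r=\{w\}\cup\{v_{i_{r'}},v_{j_{r'}},u_{r'}:r'<r\}.$$

Then $|\langle u_r,f\rangle|\le\beta$ for $f\in\mathcal F_r$. For $r'<r$ and $v\in\{v_{i_r},v_{j_r}\}$ we also have

$$|\langle v,u_{r'}\rangle|\le|\langle w,u_{r'}\rangle|+\beta\delta/2\le2\beta.$$

So for all $r\neq r'$ the scalar products of $u_{r'}$ with $v_{i_r}$, $v_{j_r}$ and $u_r$ are at most $2\beta$ in modulus. By (2.4), the vector

$$x=\frac{\rho}{\delta/2-2q\beta}\sum_{r=1}^qu_r$$

satisfies $\langle x,v_{i_r}\rangle\ge\rho$ and $\langle x,v_{j_r}\rangle\le-\rho$ for all $r$. Moreover,

$$\|x\|^2\le\frac{\rho^2(q+2q^2\beta)}{(\delta/2-2q\beta)^2},$$

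and the right-hand side tends to $q\kappa^2R^2<R^2$ for $\beta\to0$. For small $\beta$ we thus have $x\in B_R$, and we reach the same contradiction. □

## 5. On Maps with Slowly Decaying Margins

We now prove parts (ii)–(iv) of Theorem 2.5. The normals are orthonormal, and we write $x_\ell=\langle x,v_\ell\rangle$ and $k=\lfloor R^2/\rho^2\rfloor\ge2$. Then $q=\lfloor k/2\rfloor$, so $k\le3q$.

### 5.1. Arbitrary maps

We call $x_\ell$ *large* if $|x_\ell|\ge\rho$. A state in $B_R$ has at most $k$ large coordinates.

A *covering array* on a set $I$ of $n$ indices is a family of vectors in $\{\pm1\}^I$ which matches every prescription of signs on at most $k$ indices. For fixed $k$ there is one with $O(M_n)$ members [8]. Indeed, $m$ random sign vectors fail with probability at most $(2n+1)^k\exp(-2^{-k}m)$.

*Proof of Theorem 2.5(ii).* Fix $0<\theta<1$. For $m=1,2,\dots$ we first choose a coordinate $j_m$ of the data space beyond all those used so far. We then choose $n_m$, increasing with $m$, and a new set $I_m$ of $n_m$ indices with a covering array of size $O(M_{n_m})$. Since $P(\tau_n)\ge M_n$, Lemma 3.2 allows us to take $n_m$ so large that the following two conditions hold.

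- $(\tau_{n_m}/\mu_{j_m})^2\le2^{-m}(1-\theta^2)$.
- There are $\theta\tau_{n_m}$-separated points $y_h\in K$, one for each member $h$ of the array, supported in finitely many coordinates beyond $j_m$.

With the unit vectors $e_j$ of $\ell^2$ we define

$$F_m(x):=\begin{cases}0,&\text{if no coordinate in } I_m\text{ is large},\\ \pm\tau_{n_m}e_{j_m},&\text{if some are large and all of these have the sign }\pm,\\ \theta y_h/\sqrt q,&\text{if large coordinates of both signs occur in } I_m.\end{cases}$$

In the last case $h$ is the first member of the array which matches the signs of these coordinates.

The $F_m$ use disjoint sets of data coordinates, and for each $x$ the last case occurs for at most $q$ values of $m$. So the finite sum $F(x)=\sum_mF_m(x)$ has energy at most $\theta^2+(1-\theta^2)$, and it lies in $K$.

Let $\ell\in I_m$, $x\in C_\ell^+$ and $x'\in C_\ell^-$. If both states fall under the last case, they use different vectors $h$. Otherwise their data differ by at least $\tau_{n_m}$ in the coordinate $j_m$. Hence $\tilde\rho^*_{n_m}\ge\theta^2\tau_{n_m}/\sqrt q$ for all $m$. Since $\theta<1$ was arbitrary, this proves (ii) in view of (i). □

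### 5.2. Smooth maps

The map above jumps whenever the vector $h$ changes. To interpolate without losing the margin, we need a code in which only few transitions between code words occur. We write $[N]=\{1,\dots,N\}$.

LEMMA 5.1 *Let $n,N\ge2$ and $t\ge1$ be integers with $N^t\ge2k^2t^k\log_2n$, and let $|I|=n$. Let $\mathcal A$ be the set of vectors in $\{-t,\dots,t\}^I$ with at most $k$ nonzero entries. There are a set $\mathcal L$ with $|\mathcal L|\le(12k^2t^k+1)^k$ and a map*

$$\omega:\mathcal A\to[N]^t\times\mathcal L,\qquad\omega(a)=(z(a),\lambda(a)),$$

*with the following properties.*

*(a) If $a_\ell=t$ and $a'_\ell=-t$ for some $\ell$, then $\omega(a)\ne\omega(a')$.*

*(b) If $a$ and $a'$ differ in at most $k$ entries, and by one in each of them, then $z(a)$ and $z(a')$ differ in at most $k$ letters.*

*Proof.* Put $H=6k^2t^k$ and $\nu=\lceil N^t/(k^2t^k)\rceil\ge2\log_2n$. Choose independent uniformly random functions $h_z:I\to[H]$ for $z\in[N]^t$. For $i\ne j$, the probability that $h_z(i)=h_z(j)$ for at least $\nu$ values of $z$ is at most

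$$\binom{N^t}{\nu}H^{-\nu}\le(e/6)^\nu\le n^{-2}.$$

We fix functions for which this happens for no pair. Below, all sets $S\subset I$ have at most $k$ elements, and inclusions need not be strict. Call $z$ *bad for $S$* if $h_z$ is not injective on $S$. For each $S$ the fraction of bad $z$ is less than $t^{-k}$.

We define letters $z_r(S)\in[N]$ for all $S$ by induction on $r=1,\dots,t$. For a chain $S_1\subset\dots\subset S_r$, let $\pi(S_1,\dots,S_r)$ be the fraction of the strings beginning with $z_1(S_1),\dots,z_r(S_r)$ which are bad for $S_1$. We choose $z_r(S)$ to minimize

$$\Pi_r(S):=\sum_{S_1\subset\dots\subset S_r=S}\pi(S_1,\dots,S_r).$$

The minimum is at most the average over the $N$ letters. Hence $\Pi_1(S)<t^{-k}$, and $\Pi_r(S)\le\sum_{S'\subset S}\Pi_{r-1}(S')$ for $r\ge2$. By the binomial theorem, $\Pi_r(S)<r^{|S|}t^{-k}$. For $r=t$ every term of the sum is $0$ or $1$, and the sum is less than one. So for every chain $S_1\subset\dots\subset S_t$, the string $(z_1(S_1),\dots,z_t(S_t))$ is not bad for $S_1$.

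For $a\in\mathcal A$ we use the chain $S_r(a)=\{\ell:|a_\ell|>t-r\}$ and set

$$z(a):=\big(z_r(S_r(a))\big)_{r=1}^t,\qquad \lambda(a):=\{(h_{z(a)}(\ell),\operatorname{sign}a_\ell):\ |a_\ell|=t\}.$$

The label $\lambda(a)$ takes at most $(2H+1)^k$ values. Changing an entry of $a$ by one affects only one of the sets $S_r(a)$, which proves (b).

For (a) we may assume $z(a)=z(a')=z$. Then $\lambda(a)$ contains $(h_z(\ell),+)$. The label $\lambda(a')$ does not, since $h_z$ is injective on $S_1(a')$ and $a'_\ell=-t$. □

We will use the Lovász local lemma in the following form [3, Chapter 5]. Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that each event has probability at most $p_0$ and shares variables with at most $\Delta$ events, itself included. If $ep_0\Delta\le1$, then with positive probability no event occurs.

Fix $0<\rho'<\rho$ with $(k+1)\rho'^2>R^2$, and let $B'\supset B_R$ be the open ball of radius $\rho'\sqrt{k+1}$. A point of $B'$ has at most $k$ coordinates with $|x_\ell|>\rho'$.

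LEMMA 5.2 *There is a positive integer $T=T(k)$ with the following property. Let $n,N\ge2$ and $t\geq1$ be integers, let $\tau>0$, and let $J\subset\mathbb N$ be finite and nonempty. Assume that*

$$2k^2t^k\log_2n\ \le\ N^t\ \le\ \big(tN(1+\mu_1/\tau)\big)^{-T}\prod_{j\in J}\frac{\mu_j}{2\tau}. \tag{5.1}$$

*Then for each set $I$ of $n$ indices there is a $C^\infty$ map $G_I$ from $B'$ into the unit ball of $\mathbb R^J$ such that*

$$\|AG_I(x)-AG_I(x')\|\ge\tau\qquad\text{for }\ell\in I,\ x\in C_\ell^+,\ x'\in C_\ell^-. \tag{5.2}$$

*It vanishes if $|x_\ell|\le\rho'$ for all $\ell\in I$, and it has a Lipschitz constant depending only on $k,t,\rho,\rho'$.*

*Proof. Embedding the code.* Let $\mathcal W=[N]^t\times\mathcal L$ be the set of words from Lemma 5.1, and put $p=2^k$. A *cluster* is a nonempty set of at most $p$ words whose components in $[N]^t$ differ pairwise in at most $k$ letters. Each word lies in at most $Q:=((tN)^k|\mathcal L|)^p$ clusters.

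Let $d=|J|$ and $\Psi(y)=y/\sqrt{1+\|y\|^2}$ on $\mathbb R^J$. This map is a 1-Lipschitz diffeomorphism onto the open unit ball. If $\gamma$ is a centred Gaussian vector with covariance $d^{-1}\mathrm{Id}$, then the density of $\Psi(\gamma)$ is at most

$$\Big(\frac d{2\pi}\Big)^{d/2}\max_{r\ge0}\,e^{-dr/2}(1+r)^{d/2+1}\le3\Big(\frac d{2\pi}\Big)^{d/2},$$

the maximum being attained at $r=2/d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $\frac65\sqrt e<2$. Hence, for every $y\in\mathbb R^J$,

$$\Pr\big(\|A\Psi(\gamma)-y\|\le\tfrac65\tau\big)\le3\prod_{j\in J}\frac{2\tau}{\mu_j}. \tag{5.3}$$

Let $g_\omega$, $\omega\in\mathcal W$, be independent copies of $\gamma$, each conditioned on the event $\|g_\omega\|\le2$. This event has probability at least $3/4$. For $u\in\mathbb R^{\mathcal W}$ put $\Gamma u=\sum_\omega u_\omega g_\omega$. We show that with positive probability

$$\|A\Psi(\Gamma u)-A\Psi(\Gamma u')\|\ge\tau \tag{5.4}$$

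for all Euclidean unit vectors $u,u'$ supported in disjoint clusters.

Fix two disjoint clusters. On vectors supported in one of them, $u\mapsto A\Psi(\Gamma u)$ has Lipschitz constant $2\sqrt p\,\mu_1$. In each of the two unit spheres take a net of mesh $\eta=\tau/(20\sqrt p\,\mu_1)$ with at most $(1+2/\eta)^p$ points. If (5.4) fails, then the images of some pair of net points have distance at most $\frac65\tau$.

Without the conditioning, $\Gamma u$ and $\Gamma u'$ would be independent copies of $\gamma$. By (5.3), the probability of failure for these two clusters is therefore at most

$$p_0:=3\,(4/3)^{2p}\,(1+2/\eta)^{2p}\prod_{j\in J}\frac{2\tau}{\mu_j}.$$

This event involves at most $2p$ words, and there are at most $Q|\mathcal W|$ clusters. So it shares variables with at most $\Delta:=2pQ^2N^t|\mathcal L|$ such events. Since $tN\ge2$, the second inequality in (5.1) gives $ep_0\Delta\le1$ when $T(k)$ is large enough. By the local lemma we can fix vectors $g_\omega$ which satisfy (5.4).

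*Interpolating between the words.* Choose a smooth nonnegative partition of unity $\varphi_{-t},\dots,\varphi_t$ on $\mathbb R$ such that at each point only one function, or two consecutive functions, are nonzero. We require $\varphi_0=1$ on $[-\rho',\rho']$, $\varphi_t=1$ on $[\rho,\infty)$, and $\varphi_{-t}=1$ on $(-\infty,-\rho]$.

For $x\in B'$ the numbers $\Phi_a(x)=\prod_{\ell\in I}\varphi_{a_\ell}(x_\ell)$ form a probability vector on $\mathcal A$. Its support has at most $2^k$ elements, and any two of them are as in Lemma 5.1(b). Its image $w(x)$ under the map $\omega$ is thus a probability vector supported in a cluster. In particular, its Euclidean norm is at least $p^{-1/2}$. We define

$$G_I(x):=\big(1-\Phi_0(x)\big)\,\Psi\Big(\Gamma\frac{w(x)}{\|w(x)\|}\Big). \tag{5.5}$$

This map is $C^\infty$ and vanishes where stated. Let $x\in C^+_\ell$ and $x'\in C^-_\ell$ with $\ell\in I$. Then $\Phi_0(x)=\Phi_0(x')=0$, and by Lemma 5.1(a) the supports of $w(x)$ and $w(x')$ are disjoint. So (5.2) follows from (5.4).

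Finally, for any $x,x'\in B'$, the usual estimate for product measures gives

$$\sum_a|\Phi_a(x)-\Phi_a(x')|\le\sum_{\ell\in I}\sum_{\alpha=-t}^t|\varphi_\alpha(x_\ell)-\varphi_\alpha(x'_\ell)|,$$

and at most $2k$ indices $\ell$ contribute. Hence $\Phi_0$, $w$ and $w/\|w\|$ have Lipschitz constants depending only on $k,t,\rho,\rho'$. Moreover, $\|\Gamma u\|\le2\sqrt{2p}\,\|u\|$ if $u$ has at most $2p$ nonzero entries. This yields the Lipschitz bound for $G_I$. □

We now combine different scales. Apply Lemma 5.2 with disjoint sets $I_m$, disjoint sets $J_m$ and numbers $\tau^{(m)}$, and put

$$G:=k^{-1/2}\sum_mG_{I_m}. \tag{5.6}$$

At each point at most $k$ terms are nonzero, and they are orthogonal. Thus $\|G\|\le1$. Within distance $\rho'/2$ of a point $x$, only the finitely many $I_m$ which contain an index with $|x_\ell|>\rho'/2$ contribute. So $G$ is smooth. If $t$ does not depend on $m$, then $G$ is also Lipschitz, because at most $2k$ terms contribute to $G(x)-G(x')$. The map $F=A\circ G$ satisfies

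$$\tilde\rho_\ell\ge\tau^{(m)}/\sqrt{3q},\qquad\ell\in I_m. \tag{5.7}$$

*Proof of Theorem 2.5(iii).* Suppose that the sets $J_m$ chosen so far lie in $\{j:j\le j_0\}$. For large $n$ take $\tau=\tau_n/12$, $J=\{j>j_0:\mu_j>2\tau\}$ and $N=2$. Let $t$ be the smallest positive integer which satisfies the first inequality of (5.1). Then $2^t\le4k^2t^kM_n$. From $M_n\le P(\tau_n)$ and Lemma 3.1 we get $t=O(\log M_n)=O(\tau_n^{-1/s})$. Hence, for some fixed $b$,

$$2^t\big(2t(1+\mu_1/\tau)\big)^T=O(\tau_n^{-b}M_n).$$

On the other hand, (3.1) gives

$$\prod_{j\in J}\frac{\mu_j}{2\tau}\ge\Big(\frac{2\tau}{\mu_1}\Big)^{j_0}e^{E(\tau_n/6)}\ge\Big(\frac{2\tau}{\mu_1}\Big)^{j_0}P\Big(\frac{\sqrt{32}}6\tau_n\Big).$$

Since $\sqrt{32}<6$, the right-hand side exceeds $\tau_n^{-b-1}M_n$ for large $n$ by (3.2). So (5.1) holds for all large $n$.

Repeating this choice, we obtain sizes $n_m\to\infty$. By (5.7), the map (5.6) yields $\tilde\rho^*_{n_m}\ge\tau_{n_m}/(12\sqrt{3q})$. The assertion follows from $12\sqrt3<21$. □

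*Proof of Theorem 2.5(iv).* Take $t=T$, $J_m=\{j:2^m<j\le2^{m+1}\}$ and

$$\tau^{(m)}=\frac{\mu_{2^{m+1}}}{2e},\qquad N_m=\Big\lfloor\exp\frac{2^m}{3T}\Big\rfloor,\qquad n_m=\Big\lfloor2^{N_m^T/(2k^2T^k)}\Big\rfloor.$$

The first inequality of (5.1) holds by the choice of $n_m$. The product in (5.1) is at least $\exp(2^m)$, while

$$N_m^T\big(TN_m(1+\mu_1/\tau^{(m)})\big)^T\le\exp\big(\tfrac23\,2^m+O(m)\big).$$

So Lemma 5.2 applies for all $m\ge m_0$, with some $m_0$.

Partition $\mathbb N$ into consecutive intervals $I_m$ of length $n_m$, $m\ge m_0$. We have $\log\log n_m=2^m/3+O(1)$. If $m$ is large and $\ell\in I_m$, then $\ell>n_{m-1}$, and therefore $2^{m+1}\le14\log\log\ell$. Now (5.7) and $\mu_j\asymp j^{-s}$ give the stated bound. Since $t$ is fixed, $G$ is Lipschitz. □

## 6. Classification for Nonlinear Magnetic Tomography

Let a bounded domain $\Omega\subset\mathbb R^3$ represent a fuel cell, and let $\Lambda$ be a compact piece of a smooth surface at positive distance from $\Omega$. As in [11], the data are produced by the Biot–Savart operator $W:L^2(\Omega)^3\to L^2(\Lambda)^3$,

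$$(W\mathbf j)(\xi)=\nabla_\xi\times\int_\Omega\frac{\mathbf j(y)}{4\pi|\xi-y|}\,dy. \tag{6.1}$$

In [11] the state is the current itself, so the forward map is linear. One may instead wish to classify a material parameter, such as the conductivity. The current then depends nonlinearly on the state. If the conductivity stays between two positive bounds and the applied voltage is fixed, the energy estimate still bounds the current in $L^2$. Such a bound is all we need.

THEOREM 6.1 *Consider the classes (2.3) with $\kappa\le1$. Let $\mathbf j:B_R\to L^2(\Omega)^3$ be any map with $\|\mathbf j(x)\|\le j_{\max}$, and let $F(x)=W\mathbf j(x)$. Then*

$$\tilde\rho^*_n\le C\,j_{\max}\exp\big(-c\,(\log\log n)^{1/3}\big),\qquad n\ge3, \tag{6.2}$$

*where $C,c>0$ depend only on $\Omega$ and $\Lambda$.*

*Proof.* By scaling we may assume $j_{\max}=1$. We first recall the standard bound for the singular values of $W$. Cover $\Lambda$ by finitely many balls whose fourfold enlargements have positive distance from $\Omega$. In each enlarged ball the components of $W\mathbf j$ are harmonic and bounded by $C\|\mathbf j\|$. Their expansions in harmonic polynomials, truncated to degree less than $p$, have error at most $C2^{-p}\|\mathbf j\|$ on the original ball.

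These polynomials form a space of dimension $p^2$. Hence $W$ is within $C2^{-p}$ of an operator of rank at most $Cp^2$, which gives $\mu_j\le C\exp(-c\sqrt j)$.

Up to an isometry, $F$ thus takes values in the ellipsoid with semi-axes $C\exp(-c\sqrt j)$. For this ellipsoid $E(\tau)=O(\log^3(1/\tau))$ as $\tau\to0$. By (3.1) we have $\log M_n\le E(\tau_n/\sqrt{32})$, so $\tau_n\le C\exp(-c(\log\log n)^{1/3})$. Theorem 2.4 now gives (6.2). □

The estimate (6.2) holds for every model of the currents with the stated bound. For a particular physical model the margins may decay faster.
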